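# Distributionally Robust Probabilistic Prediction Along a Single Trajectory: The Optimal Quantile of the Log Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust probabilistic prediction (DRPP) guarantees the expected log score of a predictor over a moment-based ambiguity set of stochastic dynamical systems. We ask which score can be guaranteed on one trajectory of length $T$, with probability $1-\varepsilon$. Gaussian predictors can be suboptimal for this criterion by an amount linear in $T$, even when they are optimal in expectation. For arbitrary nominal dynamics and constant ambiguity parameters, we prove that the optimal guaranteed loss is $TH+\Phi^{-1}(1-\varepsilon)\sqrt{VT}+O(\log T)$. Here $H$ and $V$ are the entropy and varentropy of the optimal one-step predictor. If the system fixes its disturbance laws in advance, the remainder is $-\frac12\log T+O(1)$. If it reacts to the past and the drift is known, the remainder is $\frac{d-2}{8}\log T+O(1)$ in dimension $d$. The same expansions give the minimum log-volume of a robust confidence region for the whole trajectory. Finally, a closed-form Student predictor is shown to have a finite-horizon guarantee of order $\sqrt T$.

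## I. Introduction

### A. Background

Xu and He [1] introduced DRPP for systems whose drift and first two noise moments are known only approximately. A predictor announces a probability density function (pdf) for the next state and receives the log score. The objective is the worst-case expected total score. They propose two Gaussian predictors, Noise-DRPP and Eig-DRPP, and show that the first is optimal when the drift is known.

### B. Motivation

A user of such a predictor usually sees one trajectory. The simulations in [1] accordingly report the 5% and 95% percentiles of the average score and find them close together. The theory, however, covers only the mean.

No concentration inequality fills this gap. A Gaussian score is quadratic in the noise, and the ambiguity set bounds only two moments, so the score need not have a variance. This raises our question: *what is the best percentile of the score that any predictor can guarantee?*

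### C. Contributions

- We compute the worst-case quantile of Noise-DRPP under known drift. Its excess over the expected loss is linear in $T$, and no online tuning of the covariance removes this (Theorem 1).
- We find the optimal quantile up to $O(\log T)$ under joint drift and noise ambiguity. We find it up to $O(1)$ for oblivious systems, and for adaptive systems with known drift (Theorem 2).
- We give an explicit Student predictor whose guarantee holds at all times and allows state-dependent ambiguity (Theorem 6).

### D. Organization

Sections II–IV cover earlier work, tools and the problem. Section V states the main result and reduces it to a question about volumes. Sections VI and VII give the upper and lower bounds. Section VIII presents the Student predictor, and Section IX concludes.

## II. Related Work

*a) Robust prediction:* The works [1], [2] use expected scores. The duality between minimax log loss and maximum entropy is due to Topsøe [3] and Grünwald and Dawid [4]. Our Lemma 1 is an instance of it, with added regularity. Student densities are known to maximize Rényi entropies under a covariance constraint [5].

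*b) Fixed-error asymptotics:* For a known i.i.d. source, the expansion with third term $-\frac12\log T$ is due to Strassen [6]; see also [7]. For adversaries that choose conditional laws adaptively, Brandão et al. [8] found the first-order exponents of hypothesis testing. The recent sequential analysis [9] is also first order. Second-order results exist for arbitrarily varying channels [10], and for Gaussian codebooks in non-Gaussian noise, where the fourth moment enters [11]. Adaptivity is known to improve second-order coding rates [12] and to cause a logarithmic factor in martingale central limit theorems [13].

*c) Testing by betting:* Horizon-aware bets and their Bellman equations are studied in [14]–[16]. Martinez-Taboada and Ramdas [17] obtain Gaussian-efficient intervals for bounded means by tracking the conditional probability of a terminal Gaussian event. Our bet in Section VI uses that idea at leading order.

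The present problem has unbounded observations with only two moments, and requires an exponentially scaled volume to within a constant factor. To our knowledge, Theorem 2 is new in both its second and third terms.

## III. Preliminaries

We write $|A|$ for Lebesgue volume and $h$ for differential entropy, with $h=-\infty$ for laws without a density. The standard normal distribution function and density are $\Phi$ and $\varphi$. Throughout, $\varepsilon\in(0,\frac12)$ is fixed and $\zeta_\varepsilon=\Phi^{-1}(1-\varepsilon)>0$. Constants may depend on $\varepsilon$ and the ambiguity parameters, but not on $T$. We use three classical facts.

- *Mills' inequality:* $\Phi(-t)\le\varphi(t)/t$ for $t>0$.
- *Ville's inequality:* a nonnegative supermartingale started at $1$ ever exceeds $1/\varepsilon$ with probability at most $\varepsilon$.
- *Berry–Esseen:* for independent $X_k$ with total variance $\sigma^2$, the distribution function of the standardized sum is uniformly within $6\sigma^{-3}\sum_k\mathbb E|X_k-\mathbb EX_k|^3$ of $\Phi$ [18].

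## IV. Problem Formulation

### A. System and Predictor Model

As in [1], the state obeys $x_{k+1}=f_k(z_k)+w_k\in\mathbb R^d$, where $z_k=(x_k,\pi_k(x_k))$ and $x_0$ is given. The policy $\pi_k$ and the nominal drift $\bar f_k$ are arbitrary Borel maps. The nominal noise mean and covariance are $\bar\mu_k$ and $\bar\Sigma_k$. Define the residual
$$e_k=x_{k+1}-\bar f_k(z_k)-\bar\mu_k .$$
The map from $x_{1:T}$ to $e_{0:T-1}$ is a volume-preserving bijection, so we work with residuals.

A predictor $\mathscr F$ maps the past measurably to a pdf $\hat p_k$ for $e_k$. This pdf lies in the predictive space of [1]: it is continuous and positive, with $|\log\hat p_k|$ of at most quadratic growth. The *loss* is the negative total score,
$$L_T=-\sum_{k=0}^{T-1}\log\hat p_k(e_k).$$

### B. Ambiguity Set

**Assumption 1.** Except in Section VIII, $\gamma_0\ge0$ is constant and $\bar\Sigma_k=\bar\Sigma\succ0$. Also $\gamma_1\ge0$, $\gamma_2>0$ and $0\le\gamma_3\le\gamma_2$.

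In residual coordinates, the ambiguity set of [1] is the set $\mathcal I$ of laws of $b+w$, with $b$ deterministic and
$$\|b\|^2\le\gamma_0,\qquad \|\mathbb Ew\|^2_{\bar\Sigma^{-1}}\le\gamma_1,\qquad \gamma_3\bar\Sigma\preceq\mathbb E\,ww^\top\preceq\gamma_2\bar\Sigma .$$
Let $\mathcal I^0\supseteq\mathcal I$ be the same set with $\gamma_3=0$. Put
$$\alpha=d/2,\qquad\Sigma=\gamma_2\bar\Sigma,\qquad H_0=\tfrac12\log\det(2\pi \mathrm e\,\Sigma).$$

**Definition 1.** A system is *adaptive* if the conditional law of each $e_k$ given the past lies in $\mathcal I$. It is *oblivious* if the $e_k$ are also independent.

The class of [1], whose kernels depend on the current state, lies between these two.

### C. Problem in Interest

For either class $\bullet\in\{\mathrm{ob},\mathrm{ad}\}$, let
$$Q_T^\bullet(\mathscr F)=\inf\{L:\ P(L_T\le L)\ge1-\varepsilon\text{ for all }P\text{ in the class}\}.$$
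We seek $Q_T^\bullet=\inf_{\mathscr F}Q_T^\bullet(\mathscr F)$.

## V. Main Methodology

### A. Failure of Gaussian Predictors

Noise-DRPP predicts $\mathcal N(0,\Sigma)$ for each residual. When $\gamma_0=0$, its worst-case expected loss is $TH_0$.

**Theorem 1 (Gaussian predictors).**

i) If $\gamma_0=0$, then
$$Q_T^{\rm ad}(\mathscr F_{\rm Noise})=TH_0+\alpha T\Big(\frac1\varepsilon-1\Big),\qquad Q_T^{\rm ob}(\mathscr F_{\rm Noise})\ge TH_0+\alpha T\Big(\frac1{-\log(1-\varepsilon)}-1\Big).$$

ii) Let $\gamma_0\ge0$, and let $\mathscr F$ predict centered Gaussians with arbitrary history-dependent covariances. Then $Q_T^{\rm ad}(\mathscr F)\ge TH_0+\alpha Tc_\varepsilon$, where $c_\varepsilon>0$ solves $c\,\mathrm e^{1+c}=1/\varepsilon-1$.

The proof is in Appendix A.

### B. The One-Step Saddle Point

**Lemma 1.** There is a positive continuous pdf $p^*$, with finite entropy $H$, that is a mixture of laws in $\mathcal I^0$ and has the following property. For some $c,C>0$, the function $\xi=-\log p^*-H$ satisfies
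$$c\|e\|^2-C\le\xi(e)\le C(1+\|e\|^2),\qquad \mathbb E_\rho\,\xi\le0\quad\text{for all }\rho\in\mathcal I^0. \tag{1}$$
If $\gamma_0=0$, then $p^*=\mathcal N(0,\Sigma)$.

The proof is in Appendix B.

**Remark 1.** We do not use the Gaussian form asserted in [1, Theorem 2], which can fail when $\gamma_0>0$. Take $d=1$, $\gamma_0=100$ and $\Sigma=\frac14$. Against one of the laws $\mathcal N(\pm10,\frac14)$, any Gaussian has expected loss at least $\frac12\log(200\pi\mathrm e)>3.7$. The pdf proportional to $\exp(-\operatorname{dist}(e,[-10,10]))$ has worst-case expected loss at most $\log22+\frac12<3.6$.

From now on, moments of $\xi$ are taken under $p^*$ unless stated otherwise, so $\mathbb E\xi=0$. Define
$$V=\mathbb E\xi^2>0,\qquad \kappa=\frac{\operatorname{Var}(\xi^2-2\xi)}{8V},\qquad \xi_0=-\min\xi .$$
By (1),
$$\mathbb E[\mathrm e^{\xi};\,\xi\le u]=\mathrm e^{-H}|\{\xi\le u\}|\le C(1+u)^\alpha\qquad(u\ge0). \tag{2}$$
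In particular, $\mathbb E[\xi^j;\xi>u]=O(u^{j+\alpha}\mathrm e^{-u})$ as $u\to\infty$.

If $\gamma_0=0$, then $\xi+\alpha$ has the Gamma$(\alpha,1)$ law, so
$$H=H_0,\quad V=\alpha,\quad \mathbb E\xi^3=2\alpha,\quad \mathbb E\xi^4=3\alpha^2+6\alpha,\quad \kappa=\frac{d+2}8. \tag{3}$$

### C. Reduction to Confidence Tubes

A *tube* for a class is a Borel set $A\subset\mathbb R^{dT}$ with $P(A)\ge1-\varepsilon$ for all $P$ in the class. Let $W_T^\bullet$ be the infimum of $\log|A|$ over tubes.

**Lemma 2.**

i) $W_T^\bullet\le Q_T^\bullet\le\log|A|$ for every compact tube $A$.

ii) Suppose $P$ has density $p$, $P(A)\ge1-\varepsilon$, and $P(-\log p\le L)\le1-\varepsilon-\delta$. Then $|A|\ge\delta\mathrm e^{L}$.

*Proof.* i) The function $\mathrm e^{-L_T}$ is a pdf on $\mathbb R^{dT}$, so $|\{L_T\le L\}|\le\mathrm e^L$. This gives the first inequality.

For the second, take a continuous compactly supported $\chi\ge1_A$ with integral arbitrarily close to $|A|$. Mix $\chi/\int\chi$ with a standard Gaussian of small weight $\delta$, and predict with the conditional pdfs of the mixture. They are positive, continuous, and proportional to a Gaussian outside a compact set, hence admissible. On $A$ the loss is at most $\log\int\chi-\log(1-\delta)$.

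ii) The part of $A$ where $p<\mathrm e^{-L}$ has probability at least $\delta$. ∎

### D. Main Result

Put
$$R_T=TH+\zeta_\varepsilon\sqrt{VT}-\tfrac12\log T .$$

**Theorem 2 (Optimal quantile).** As $T\to\infty$:

i) $Q_T^{\rm ob}=R_T+O(1)$.

ii) $R_T-O(1)\le Q_T^{\rm ad}\le R_T+\kappa\log T+O(1)$.

iii) If $\gamma_0=0$, the upper bound is attained:
$$Q_T^{\rm ad}=TH_0+\zeta_\varepsilon\sqrt{\frac{dT}2}+\frac{d-2}8\log T+O(1).$$

The same statements hold for $W_T^\bullet$.

*Proof.* Combine Lemma 2 i) and (3) with Theorems 3–5 below. ∎

**Remark 2.** By inclusion, ii) also holds for the class of [1]. The quantity $R_T$ is Strassen's expansion for a *known* i.i.d. source $p^*$. Thus robustness to all oblivious systems costs only $O(1)$ nats more, over the whole horizon.

For example, a set that contains any $T$ independent standardized variables with probability $1-\varepsilon$ needs only a constant times the volume of the Gaussian confidence ball. For martingale differences with unit conditional variance, the factor is $\Theta(T^{3/8})$.

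## VI. Quantile Upper Bound

### A. Oblivious Systems

**Theorem 3.** For large $T$, the oblivious class has a compact tube with $\log|A|\le R_T+O(1)$.

The proof is in Appendix C. The tube is a union of three explicit sets. A system that inflates the variance or fourth moment of the truncated loss is covered by a set designed for that deviation.

### B. Adaptive Systems

For $N<1$, let $v_n(N)$ be the infimum of $\mathrm e^{-nH}|A|$ over compact $A\subset\mathbb R^{dn}$ with $P(A)\ge N$ for all adaptive $P$. This function is nondecreasing and vanishes for $N\le0$. We need a rough bound and a Bellman inequality.

**Lemma 3.**

i) For $\sigma\ge\sigma_0:=\max(2\xi_0,d+5)$ and $\Lambda>0$,
$$\log v_n(1-\mathrm e^{-\Lambda})\le\sigma\Lambda+\frac{nV}{2\sigma}+\frac{Cn}{\sigma^2}.$$

ii) Let $\beta,M>0$ and $N+\beta\xi_0<1$. Let $\omega$ be continuous on $[-\xi_0,M]$, with $v_n(N-\beta t)\le\omega(t)$ there. Then
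$$v_{n+1}(N)\le\mathbb E[\mathrm e^\xi\omega(\xi);\,\xi\le M]+\omega(M)\,\mathbb E[\mathrm e^\xi;\,\xi\le1/\beta].$$

*Proof.* i) The set $A=\{\prod_k(1+\xi(e_k)/\sigma)\le\mathrm e^\Lambda\}$ is compact. By (1) and Markov's inequality, it has probability at least $1-\mathrm e^{-\Lambda}$. Bounding $1_A$ by $\mathrm e^{\sigma\Lambda}\prod_k(1+\xi(e_k)/\sigma)^{-\sigma}$ gives
$$\mathrm e^{-nH}|A|\le\mathrm e^{\sigma\Lambda}(\mathbb E\mathrm e^g)^n,\qquad g=\xi-\sigma\log(1+\xi/\sigma).$$
Here $0\le g\le\xi^2/\sigma$, $\;|g-\xi^2/(2\sigma)|\le|\xi|^3/\sigma^2$, and $\mathrm e^g\le1+g+g^2\mathrm e^g$. Moreover,
$$\mathbb E[\xi^4\mathrm e^g]=\mathrm e^{-H}\int\xi^4(1+\xi/\sigma)^{-\sigma}$$
is nonincreasing in $\sigma$ and finite at $\sigma_0$. Hence $\mathbb E\mathrm e^g\le1+V/(2\sigma)+C/\sigma^2$.

ii) Take a partition $-\xi_0=t_0<\dots<t_J=M$ whose interior points are not atoms of $\xi$. Let $K_j$ be a nearly optimal compact set for the level $N-\beta t_j$. Form the union of the sets $\{t_j\le\xi\le t_{j+1}\}\times K_j$ for $j<J$, and $\{M\le\xi\le1/\beta\}\times K_J$.

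Given the first residual $e_0$, this union has conditional probability at least $N-\beta\xi(e_0)$. By (1), its probability is at least $N$. Refining the partition gives the volume bound. ∎

**Theorem 4.** As $T\to\infty$, $\;\log v_T(1-\varepsilon)\le\zeta_\varepsilon\sqrt{VT}+(\kappa-\frac12)\log T+O(1)$.

Appendix D proves this with an explicit supersolution of the Bellman inequality.

## VII. Quantile Lower Bound

**Theorem 5.**

i) $W_T^{\rm ad}\ge W_T^{\rm ob}\ge R_T-O(1)$.

ii) If $\gamma_0=0$, then $W_T^{\rm ad}\ge R_T+\kappa\log T-O(1)$.

*Proof of i).* Let $\rho\in\mathcal I^0$ have drift $b$ and noise second moment $S$. The law
$$(1-\delta)\rho+\delta\,\mathcal N\big(b,(\Sigma-(1-\delta)S)/\delta\big)$$
lies in $\mathcal I$ and tends to $\rho$ in total variation as $\delta\downarrow0$. An oblivious tube therefore has probability at least $1-\varepsilon$ under every product of laws in $\mathcal I^0$. By Lemma 1, the same holds under $(p^*)^{\otimes T}$.

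Under this law, Berry–Esseen gives
$$P\Big(\sum_k\xi(e_k)\le\zeta_\varepsilon\sqrt{VT}-C\Big)\le1-\varepsilon-T^{-1/2}$$
for a large constant $C$ and all large $T$. Apply Lemma 2 ii). ∎

Part ii) is proved in Appendix E. The system used there has noise with conditional mean exactly $\bar\mu_k$ and conditional covariance exactly $\Sigma$. With $n$ steps left, it changes its kurtosis by about $n^{-1/2}$: upward when the loss is below target, and downward otherwise. Each step gains an amount of order $1/n$, and these gains sum to the logarithm.

## VIII. Application: Student-DRPP

The predictors behind Theorem 2 are defined through tubes. We now give a closed-form alternative. In this section $\gamma_0$ may depend on the state and $\bar\Sigma_k$ on time, as in [1].

Choose measurable matrices $S_k=S_k(z_k)\succ0$ such that $\mathbb E\|e_k\|^2_{S_k^{-1}}\le d$ under every admissible conditional law. *Student-DRPP* predicts the centered multivariate Student law with scale matrix $S_k$ and $\nu$ degrees of freedom.

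**Theorem 6 (Student-DRPP).** Let $\Lambda=\log(1/\varepsilon)$. Under every adaptive system, with probability at least $1-\varepsilon$, simultaneously for all $n$,
$$L_n\le\sum_{k<n}\tfrac12\log\det(2\pi\mathrm e\,S_k)+nd\Big(\frac1{2\nu}+\frac1{6\nu^2}\Big)+\frac{\nu+d}2\Lambda .$$
For $\nu=\sqrt{dT/\Lambda}$ and $n\le T$, the last two terms total at most $\sqrt{dT\Lambda}+(\frac d2+\frac16)\Lambda$.

*Proof.* Let $g(t)=t\log t-t-\log\Gamma(t)$. The Student density gives
$$-\log\hat p_k(e_k)=\tfrac12\log\det(2\pi\mathrm e\,S_k)+g\big(\tfrac{\nu+d}2\big)-g\big(\tfrac\nu2\big)+\frac{\nu+d}2\log\frac{\nu+\|e_k\|^2_{S_k^{-1}}}{\nu+d}.$$
The standard digamma bound $g'(t)\le\frac1{2t}+\frac1{12t^2}$ controls the difference of $g$. The product over $k$ of the ratios inside the last logarithm is a nonnegative supermartingale. Apply Ville's inequality. ∎

Any centered Gaussian predictor, including Eig-DRPP, can be converted in this way. If its covariance is $\hat\Sigma_k$, take $S_k=c\hat\Sigma_k$ with $c=d^{-1}\sup\mathbb E\|e_k\|^2_{\hat\Sigma_k^{-1}}$. Since $1+\log c\le c$, the term $\frac12\log\det(2\pi\mathrm e\,S_k)$ is at most the Gaussian's worst-case expected one-step loss.

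For example, take the dimension and horizon of the linear experiments in [1], $d=2$ and $T=32$, with $\gamma_0=0$ and $\varepsilon=0.05$. Theorems 1 and 6 give:

| Predictor | $Q_T^{\rm ad}(\mathscr F)-TH_0$, in nats |
|---|---|
| Noise-DRPP | $608$ |
| Any centered Gaussian predictor | at least $48$ |
| Student-DRPP with $S_k=\Sigma$ | at most $17.4$ |

## IX. Conclusion

The expected-score guarantee of DRPP can be achieved on a single trajectory at a cost of order $\sqrt T$, and we have found the optimal constant. Under known drift, a system that reacts to the past costs a further $\frac{d+2}8\log T+O(1)$. We have not determined the logarithmic coefficient for adaptive systems with $\gamma_0>0$, or for the intermediate class of [1]. For state-dependent $\gamma_0$ we have only the upper bound of Theorem 6.

## References

[1] T. Xu and J. He, "Distributionally robust probabilistic prediction for stochastic dynamical systems," arXiv:2412.08858.

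[2] T. Xu and J. He, "Robust probabilistic prediction for stochastic dynamical systems," arXiv:2311.07108.

[3] F. Topsøe, "Information-theoretical optimization techniques," *Kybernetika*, 1979.

[4] P. Grünwald and A. P. Dawid, "Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory," *Ann. Statist.*, 2004.

[5] J. Costa, A. Hero, and C. Vignat, "On solutions to multivariate maximum α-entropy problems," *EMMCVPR*, 2003.

[6] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," *Trans. Third Prague Conf. Inf. Theory*, 1962.

[7] I. Kontoyiannis and S. Verdú, "Optimal lossless data compression: Non-asymptotics and asymptotics," *IEEE Trans. Inf. Theory*, 2014.

[8] F. Brandão, A. Harrow, J. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Inf. Theory*, 2020.

[9] E. Modak, M. Bakshi, B. K. Dey, and V. M. Prabhakaran, "Sequential adversarial hypothesis testing," arXiv:2511.10181.

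[10] O. Kosut and J. Kliewer, "Finite blocklength and dispersion bounds for the arbitrarily-varying channel," arXiv:1801.03594.

[11] J. Scarlett, V. Tan, and G. Durisi, "The dispersion of nearest-neighbor decoding for additive non-Gaussian channels," *IEEE Trans. Inf. Theory*, 2017.

[12] A. Wagner, N. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, 2020.

[13] E. Bolthausen, "Exact convergence rates in some martingale central limit theorems," *Ann. Probab.*, 1982.

[14] V. Voráček and F. Orabona, "STaR-Bets: Sequential target-recalculating bets for tighter confidence intervals," arXiv:2505.22422.

[15] E. O. Taga, S. Oymak, and S. Shekhar, "Learning to bet for horizon-aware anytime-valid testing," arXiv:2603.19551.

[16] E. Clerico, T. Wegel, I. Azangulov, and P. Rebeschini, "Time-sensitive anytime-valid testing," arXiv:2605.06521.

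[17] D. Martinez-Taboada and A. Ramdas, "Gaussian-efficient testing by betting on the mean of bounded data," arXiv:2608.21694.

[18] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Sec. XVI.5, 1971.

## Appendix A. Proof of Theorem 1

Given $y\ge0$, set $e=\sqrt{y/\alpha}\,\Sigma^{1/2}U\varsigma$, where $U$ is orthogonal and $\varsigma$ is an independent uniform vector in $\{\pm1\}^d$. If $y$ has conditional mean $\alpha$, then $e$ has conditional mean zero and covariance $\Sigma$, so it is admissible. A *spike of size* $K\ge\alpha$ means that $y=K$ with probability $\alpha/K$, and $y=0$ otherwise.

i) Noise-DRPP has loss $T(H_0-\alpha)+\sum_ky_k$, with $y_k=\frac12\|e_k\|_{\Sigma^{-1}}^2$. Markov's inequality gives the upper bound.

Let $\alpha T\le K<\alpha T/\varepsilon$. When $j$ steps remain after the current one, attempt a spike of size $K-\alpha j$. After the first success, play $y=\alpha$. Then $\sum_ky_k=K$ with probability
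$$1-\prod_{j=0}^{T-1}\frac{K-\alpha(j+1)}{K-\alpha j}=\frac{\alpha T}K>\varepsilon .$$
This gives the adaptive lower bound.

For the oblivious bound, use independent spikes of size $K$. At least one succeeds with probability at least $1-\mathrm e^{-\alpha T/K}$. This exceeds $\varepsilon$ when $K<\alpha T/(-\log(1-\varepsilon))$.

ii) Let $U$ diagonalize $B_k=\Sigma^{1/2}\hat\Sigma_k^{-1}\Sigma^{1/2}$, and put $\lambda_k=\operatorname{tr}B_k/d$. By the AM–GM inequality, the loss at step $k$ exceeds $H_0$ by at least
$$\lambda_ky_k-\alpha(1+\log\lambda_k).$$
This is nonnegative when $y_k=\alpha$.

Fix $0<c<c_\varepsilon$ and put $X_k=\alpha Tc+\alpha\sum_{j\le k}\lambda_j$. Attempt spikes of size $X_k/\lambda_k$ until one succeeds, then play $y=\alpha$. Since $1+\log\lambda\le\lambda$, a success yields total excess at least $\alpha Tc$.

On the path without successes all residuals vanish, so the $\lambda_k$ along it are deterministic. Let $\bar\lambda$ be their average. The probability of this path telescopes to $c/(c+\bar\lambda)$, and its excess is at least $-\alpha T(1+\log\bar\lambda)$.

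If $\bar\lambda\le\mathrm e^{-1-c}$, the excess is thus always at least $\alpha Tc$. Otherwise a success has probability at least $1/(1+c\,\mathrm e^{1+c})>\varepsilon$. Let $c\uparrow c_\varepsilon$. ∎

## Appendix B. Proof of Lemma 1

*Step I: maximum entropy.* Second moments are bounded on $\mathcal I^0$. Hence this set is tight, means are weakly continuous on it, and the second-moment constraint survives weak limits. So $\mathcal I^0$ is weakly compact, and so is its convex set of mixtures $\mathcal C$.

Let $\lambda$ be the law with density proportional to $\exp(-\|e\|)$. Then
$$h(\rho)=-\mathrm{KL}(\rho\|\lambda)+\mathbb E_\rho\|e\|+\text{const}$$
is upper semicontinuous on $\mathcal C$. It attains a finite maximum $H\ge H_0$ at some pdf $p^*$. If $\gamma_0=0$, all second moments are at most $\Sigma$, so $p^*=\mathcal N(0,\Sigma)$.

Call a pdf *regular* if it is bounded and compactly supported. For regular $\rho\in\mathcal I^0$, put $p_t=(1-t)p^*+t\rho$. Gibbs' inequality gives
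$$H\ge h(p_t)\ge(1-t)H+t\,\mathbb E_\rho[-\log p_t].$$
Since $-\log p_t\ge1-p^*-\rho$, Fatou's lemma as $t\downarrow0$ gives $\mathbb E_\rho[-\log p^*]\le H$.

*Step II: quadratic majorants.* Fix $b$ with $\|b\|^2\le\gamma_0$, and write $w=e-b$. On the open convex set $\mathcal O=\{(\mu,S):S\succ\mu\mu^\top\}$, define the concave function
$$\Psi(\mu,S)=\sup\{\mathbb E_\rho[-\log p^*]:\ \rho\text{ regular},\ \mathbb E_\rho w=\mu,\ \mathbb E_\rho ww^\top=S\}>-\infty .$$
By Step I, $\Psi\le H$ on the nonempty convex set
$$\mathcal K=\{(\mu,S)\in\mathcal O:\ \|\mu\|^2_{\bar\Sigma^{-1}}\le\gamma_1,\ S\preceq\Sigma\}.$$

Separate the strict hypograph of $\Psi$ from $\mathcal K\times[H,\infty)$. The hyperplane is not vertical, because $\mathcal K$ lies in the open set $\mathcal O$. We obtain an affine function $\ell\ge\Psi$ with $\ell\le H$ on $\mathcal K$, and hence on its closure.

Put $q_b(e)=\ell(w,ww^\top)$. Testing against regular pdfs shows that $-\log p^*\le q_b$ almost everywhere. Also $\mathbb E_\rho q_b\le H$ for every $\rho\in\mathcal I^0$ with drift $b$, since its moments lie in the closure of $\mathcal K$.

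*Step III: regularity.* Since $\int\mathrm e^{-q_b}\le1$, we have $\mathrm e^{-q_b}=c_bg_b$ with $c_b\le1$ and $g_b$ a Gaussian pdf. Taking $\rho=\mathcal N(b,\Sigma)$ gives
$$-\log c_b+\mathrm{KL}(\mathcal N(b,\Sigma)\|g_b)\le H-H_0 .$$
Thus, uniformly in $b$, the mean of $g_b$ is bounded, while $c_b$ and the covariance eigenvalues are bounded above and away from zero.

It follows that $\tilde p=\sup_b\mathrm e^{-q_b}$ is continuous and has two-sided Gaussian bounds. It equals the supremum over a countable subfamily, so $\tilde p\le p^*$ almost everywhere. Finally, $\mathbb E_\rho[-\log\tilde p]\le H$ on $\mathcal I^0$, and therefore also for the mixture $\rho=p^*$. This forces $\tilde p=p^*$ almost everywhere. Take $\tilde p$ as the version of $p^*$. ∎

## Appendix C. Proof of Theorem 3

Put $s=\sqrt{VT}$ and $X=\min\{\xi,(d+2)\log T\}$. Let $B$ be the closed centered ball of radius $T(\sup_{\mathcal I}\mathbb E\|e\|^2)^{1/2}$. All residuals lie in $B$ with probability at least $1-1/T$. Define
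$$\psi_1=0,\qquad \psi_2=\frac{\zeta_\varepsilon}{2\sqrt V}(X^2-V),\qquad \psi_3=X^4-\mathbb E\xi^4,\qquad g_j=X-\frac{\psi_j}{\sqrt T}.$$
Note that $g_j-X\to0$ uniformly. For a constant $C_1$, take the compact set $A=A_1\cup A_2\cup A_3$, where
$$A_j=\Big\{e_{0:T-1}\in B^T:\ \sum_kg_j(e_k)\le s\zeta_\varepsilon+C_1\Big\}.$$

*Step I: volume.* The measure $\mu$ with density $\mathrm e^{-H-X}1_B$ agrees with $p^*$ on $\{\xi\le(d+2)\log T\}$ and has mass $O(T^{-2})$ elsewhere. By (2), $\int X^id\mu=\mathbb E\xi^i+O(T^{-3/2})$ for $0\le i\le8$.

Hence $\mu_j=\mathrm e^{\psi_j/\sqrt T}\mu$ has mass $1+O(1/T)$. Under its normalization, $g_j$ has variance $V+o(1)$ and bounded third absolute moment. By Berry–Esseen, $\mu_j^{\otimes T}$ gives mass $O(T^{-1/2})$ to the event that $\sum_kg_j(e_k)$ lies in any given unit interval. Summing over unit intervals,
$$\mathrm e^{-TH}|A_j|=\int_{A_j}\mathrm e^{\sum_kg_j(e_k)}\,d\mu_j^{\otimes T}=O\big(T^{-1/2}\mathrm e^{s\zeta_\varepsilon+C_1}\big).$$

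*Step II: coverage.* Fix an oblivious system. Let $m_i$ be the average over $k$ of $\mathbb EX(e_k)^i$ under it. By (1), $m_1\le0$. We choose one $j$, and write $\bar g$ and $\sigma$ for the mean and standard deviation of $\sum_kg_j(e_k)$. It suffices to show that this sum exceeds $s\zeta_\varepsilon+C_1$ with probability at most $\varepsilon-1/T$.

Suppose first that $m_4$ exceeds a large constant $M_0$. For $j=3$,
$$\bar g\le-\sqrt T(m_4-\mathbb E\xi^4),\qquad\sigma\le\sqrt T(m_4^{1/4}+1).$$
For $M_0$ large enough, Chebyshev's inequality bounds the probability of a positive sum by $\varepsilon/2$.

Now let $m_4\le M_0$. Take $j=1$ if $m_2\le V$, and $j=2$ otherwise. Put $D=\sqrt T(m_2-V)_+/(2\sqrt V)$. Then
$$\bar g\le-\zeta_\varepsilon D,\qquad\sigma\le\sqrt{Tm_2}+O(1)\le s+D+O(1).$$
Consequently $\bar g+\zeta_\varepsilon\sigma\le s\zeta_\varepsilon+O(1)$.

If $\sigma\le s\zeta_\varepsilon\sqrt{\varepsilon/2}$, Chebyshev's inequality again bounds the failure probability by $\varepsilon/2$. Otherwise $\sigma=\Theta(\sqrt T)$, and the third absolute moments sum to $O(T)$. Berry–Esseen then bounds the success probability below by
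$$\Phi\Big(\zeta_\varepsilon+\frac{C_1-O(1)}\sigma\Big)-O(T^{-1/2}).$$
The implied constants do not depend on the system or on $C_1$. For a large fixed $C_1$ and all large $T$, this is at least $1-\varepsilon+1/T$. ∎

## Appendix D. Proof of Theorem 4

*Conventions for Appendices D and E.* Let $r$ be a large even integer, and put
$$s=s_n=\sqrt{Vn},\qquad Z=Z_n=n^{2/r},\qquad M=Z^3 .$$
We write $\tilde O(u)$ for a quantity bounded by $CZ^Ju$, where $C$ may depend on $r$ but $J$ is an absolute constant. Only finitely many such estimates occur, so we fix $r$ with $Z^J\le n^{1/10}$ in all of them. Then $n$ is taken large. By (2), restricting a fixed moment of $\xi$ to $\{\xi\le M\}$ changes it by $O(\mathrm e^{-M/2})$.

Put $g=\mathbb E\xi^3/(6V)$ and $a=\operatorname{Var}(\xi^2)/(8V)-2g$, so that $a-g=\kappa-\frac12$. Define
$$G_n(\zeta)=\Phi(\zeta)-\frac{\zeta^r\varphi(\zeta)}n,\qquad F_n(\zeta)=s_n\zeta+a\zeta^2+(\kappa-\tfrac12)\log n-n^{-1/4}.$$
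We prove that, for some $n_0$ and $C_0\ge1$,
$$v_n(G_n(\zeta))\le C_0\,\mathrm e^{F_n(\zeta)}\qquad\text{for }n\ge n_0,\ |\zeta|\le2Z_n. \tag{4}$$
The theorem follows, since $G_T(\zeta)=1-\varepsilon$ has a solution $\zeta=\zeta_\varepsilon+O(1/T)$.

The estimates below fix $n_0$ independently of $C_0$. Since $G_{n_0}\le\Phi(2Z_{n_0})<1$ on the stated range, Lemma 3 i) then lets us choose $C_0$ so that (4) holds at $n_0$.

*Step I: the edges.* For $Z\le|\zeta|\le2Z$ we have $\zeta^r/n\ge n$. If $\zeta<0$, Mills' inequality gives $G_n(\zeta)\le0$, and (4) is trivial. If $\zeta>0$, then $1-G_n(\zeta)\ge\mathrm e^{1-\zeta^2/2}$. Lemma 3 i) with $\sigma=s/\zeta$ and $\Lambda=\zeta^2/2-1$ gives
$$\log v_n(G_n(\zeta))\le s\zeta-s/\zeta+O(\zeta^2)\le F_n(\zeta).$$

It remains to pass from $n$ to $n+1$ when $|\zeta|\le Z_{n+1}$ and $N:=G_{n+1}(\zeta)>0$.

*Step II: derivatives.* Write $G_n'=\varphi m$, where
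$$m=1+\frac{\zeta^{r+1}-r\zeta^{r-1}}n,\qquad\text{and put}\qquad m_+=1+\frac{|\zeta|^{r+1}}n .$$
We claim that $m>0$ and $m_+/m=O(Z^2)$. For $|\zeta|\le r$, both $m$ and $m_+$ are $1+O(1/n)$. For $\zeta>r$, we have $m\ge m_+/2$. For $\zeta<-r$, Mills' inequality and $N>0$ give $|\zeta|^{r+1}<n+1$. Then $m_+\le3$ and
$$m\ge1-(1+1/n)(1-r/\zeta^2)\ge1/\zeta^2 .$$
This proves the claim. Hence, within distance $1/Z$ of $\zeta$, the first four derivatives of $G_n$ are $\tilde O(G_n'(\zeta))$.

Put $\theta=\zeta^r/(nm)$, so that $0\le\theta=\tilde O(1)$. Differentiating $m$, and treating $|\zeta|\le r$ and $|\zeta|>r$ separately, gives
$$\frac{m'}m\ge r\theta-O(1/n),\qquad \frac{|m'|+|m''|}m=O(\theta+1/n). \tag{5}$$
Also
$$\Delta:=\frac{G_{n+1}(\zeta)-G_n(\zeta)}{G_n'(\zeta)}=\frac\theta{n+1}.$$

*Step III: the bet.* Choose $\tau=1/(s+2a\zeta)$ and $\beta=\tau G_n'(\zeta)>0$. For $t\in[-\xi_0,M]$,
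$$N-\beta t=G_n(\zeta)+G_n'(\zeta)u,\qquad u=\Delta-\tau t=\tilde O(n^{-1/2}).$$
By Step II, $G_n'$ stays within a factor $2$ of $G_n'(\zeta)$ on $[\zeta-n^{-1/4},\zeta+n^{-1/4}]$. So that interval contains a point $\zeta_t$, continuous in $t$, with $G_n(\zeta_t)=N-\beta t$. In particular, $|\zeta_t|\le2Z_n$ and $N+\beta\xi_0<1$.

Taylor's formula for the inverse function gives
$$\zeta_t-\zeta=u+\tfrac12A_1u^2+\tfrac16(3A_1^2-A_2)u^3+\tilde O(n^{-2}),$$
where
$$A_1=-\frac{G_n''}{G_n'}=\zeta-\frac{m'}m,\qquad A_2=\frac{G_n'''}{G_n'}=\zeta^2-1-\frac{2\zeta m'}m+\frac{m''}m .$$

Set $Y(t)=t+F_n(\zeta_t)-F_n(\zeta)=t+(\zeta_t-\zeta)/\tau+a(\zeta_t-\zeta)^2$. Write $\mathcal E$ for any term of size $\tilde O(\theta/n+n^{-3/2})$. Using (5),
$$Y(t)=\tfrac12A_1\tau t^2+s\Delta+\frac{at^2-\frac16(2\zeta^2+1)t^3}{s^2}+\mathcal E .$$
In particular, $Y=\tilde O(n^{-1/2})$. Expand the exponential to second order, and use $\tau=1/s-2a\zeta/s^2+\tilde O(n^{-3/2})$ and $s^2=Vn$. This gives
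$$\begin{aligned}\log\mathbb E[\mathrm e^{Y(\xi)};\xi\le M]={}&\frac{V\zeta}{2s}+\frac1n\Big[\Big(\frac{\operatorname{Var}(\xi^2)}{8V}-2g-a\Big)\zeta^2+a-g\Big]\\&+\Big(s\Delta-\frac{Vm'}{2sm}\Big)+\mathcal E .\end{aligned}$$

By the choice of $a$, the square bracket equals $\kappa-\frac12$. By (5), the last parenthesis is at most $-(\frac r2-1)V\theta/s+O(n^{-3/2})$, which absorbs the $\theta$-part of $\mathcal E$. Therefore
$$\log\mathbb E[\mathrm e^{Y(\xi)};\xi\le M]\le\frac{V\zeta}{2s}+\frac{\kappa-\frac12}n+\tilde O(n^{-3/2}). \tag{6}$$

*Step IV: induction.* Apply Lemma 3 ii) with $\omega(t)=C_0\mathrm e^{F_n(\zeta_t)}$, which is a majorant by (4). We have $1/\beta\le\exp(O(Z^2))$ and $\omega(M)=C_0\mathrm e^{F_n(\zeta)-M+o(1)}$. By (2), the second term in that lemma is at most $C_0\mathrm e^{F_n(\zeta)}\exp(-Z^3+O(Z^2))$.

Thus $\log v_{n+1}(N)-\log C_0-F_n(\zeta)$ is also bounded by the right side of (6). On the other hand,
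$$F_{n+1}(\zeta)-F_n(\zeta)=\frac{V\zeta}{2s}+\frac{\kappa-\frac12}n+\frac14n^{-5/4}+\tilde O(n^{-3/2}).$$
The term $\frac14n^{-5/4}$ dominates both errors, which proves (4) at $n+1$. ∎

## Appendix E. Proof of Theorem 5 ii)

Here $p^*=\mathcal N(0,\Sigma)$ and $s_n=\sqrt{\alpha n}$. By (3), the polynomial $q=\xi^2-2\xi-\alpha$ satisfies
$$\mathbb Eq=\mathbb E\xi q=0,\qquad\mathbb Eq^2=\mathbb E\xi^2q=8\alpha\kappa .$$
Let $q_n=(q-c_0-c_1\xi)1_{\{\xi\le M\}}$, with $c_0,c_1$ chosen so that $\mathbb Eq_n=\mathbb E\xi q_n=0$. The matrix of this linear system tends to $\operatorname{diag}(1,\alpha)$, so $c_0,c_1=O(\mathrm e^{-M/2})$.

*Step I: the system.* The system keeps a real counter $x$. Suppose $n+1$ steps remain.

- If $n\ge n_0$ and $|x|<s_{n+1}Z_{n+1}$, put $\zeta=x/s_n$ and $\eta=\zeta/(2s_n)$. Draw the residual from $p^*(1+\eta q_n)$. Replace $x$ by $x-\iota$, where $\iota=\xi-\log(1+\eta q_n)$.
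- Otherwise draw all remaining residuals independently from $p^*$, with $\iota=\xi$.

Since $\eta q_n=\tilde O(n^{-1/2})$, the tilted function is a pdf. It depends only on $\|e\|_{\Sigma^{-1}}$ and gives $\xi$ mean zero. It therefore has mean zero and covariance $\Sigma$, so the system is adaptive. Its joint density is $\exp(-TH_0-\sum\iota)$.

Let $U_n(x)$ be the probability that $\sum\iota\le x-C_0$ when the system runs for $n$ steps from $x$. With $\zeta=x/s_n$, define
$$\bar U_n(x)=\Phi(\zeta)+\varphi(\zeta)\Big[\frac{\zeta^r}n-\frac{(\kappa+\frac13)\zeta^2+\kappa\log n+n^{-1/4}}{s_n}\Big].$$
We prove that, for some $n_0$ and $C_0\ge0$,
$$U_n(x)\le\bar U_n(x)\qquad\text{for }n\ge n_0,\ |\zeta|\le2Z_n. \tag{7}$$

*Step II: base and edges.* On this range $\Phi/\varphi\ge c/Z$ for some $c>0$, so $\bar U_n>0$ for large $n$. At $n=n_0$ we have $\sum\iota\ge-\alpha n_0$, so a large $C_0$ makes $U_{n_0}$ vanish on the range. The other estimates do not depend on $C_0$.

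For $Z\le\zeta\le2Z$, Mills' inequality gives $\bar U_n\ge1$. For $-2Z\le\zeta\le-Z$, the residuals are Gaussian. Since $\mathbb E\mathrm e^{-\lambda\xi}=\mathrm e^{\alpha\lambda}(1+\lambda)^{-\alpha}\le\mathrm e^{\alpha\lambda^2/2}$ for $\lambda\ge0$, Chernoff's bound gives
$$U_n\le\mathrm e^{-\zeta^2/2}\le(n-1)\varphi(\zeta)\le\bar U_n .$$

*Step III: induction.* In the remaining case, $U_{n+1}(x)=\mathbb E'U_n(x-\iota)$, where $\mathbb E'$ refers to the tilted pdf. Write $\varphi=\varphi(\zeta)$ and $\theta=\zeta^r/n$. Write $\mathcal E$ for any term of size $\varphi\cdot\tilde O(n^{-2}+\theta n^{-3/2})$.

The event $\{\xi>M\}$ has probability $O(\mathrm e^{-M/2})$, which is of size $\mathcal E$. Off this event, $\iota=\tilde O(1)$, so (7) applies at $x-\iota$. Expanding the logarithm in $\iota$,
$$\mathbb E'\iota=-4\alpha\kappa\eta^2+\tilde O(n^{-3/2}),\quad\mathbb E'\iota^2=\alpha+8\alpha\kappa\eta+\tilde O(n^{-1}),\quad\mathbb E'\iota^3=2\alpha+\tilde O(n^{-1/2}).$$

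For $j\le4$, within distance $s/Z$ of $x$,
$$\partial_x^j\big(\bar U_n-\Phi(x/s)\big)=\varphi\,s^{-j}\,\tilde O(n^{-1/2}+\theta).$$
Taylor expansion to third order therefore gives
$$U_{n+1}(x)\le\bar U_n+\frac\alpha2\partial_x^2\bar U_n+\varphi\Big[\frac{4\alpha\kappa\eta^2}s-\frac{4\alpha\kappa\eta\zeta}{s^2}-\frac{\alpha(\zeta^2-1)}{3s^3}\Big]+\mathcal E .$$
With $\eta=\zeta/(2s)$, this reads
$$U_{n+1}(x)\le\bar U_n+\frac\alpha2\partial_x^2\bar U_n-\frac\varphi{ns}\Big[(\kappa+\tfrac13)\zeta^2-\tfrac13\Big]+\mathcal E. \tag{8}$$

Now treat $n$ as a real variable. At fixed $x$, we have $\bar U_{n+1}-\bar U_n=\partial_n\bar U_n+\mathcal E$. The operator $\mathcal D=\partial_n-\frac\alpha2\partial_x^2$ annihilates $\Phi(\zeta)$. For a polynomial $P$,
$$\mathcal D\big(n^{-p}P(\zeta)\varphi(\zeta)\big)=n^{-p-1}\varphi\,\big[(\tfrac12-p)P+\tfrac12\zeta P'-\tfrac12P''\big].$$
Consequently,
$$\mathcal D\bar U_n=-\frac\varphi{ns}\Big[(\kappa+\tfrac13)\zeta^2-\tfrac13\Big]+\frac{\varphi\,n^{-5/4}}{4s}+\frac{(r-1)\varphi}{2n^2}\big(\zeta^r-r\zeta^{r-2}\big).$$
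The last term is at least $\varphi\,(\theta/n-O(n^{-2}))$. Comparing with (8),
$$\bar U_{n+1}(x)-U_{n+1}(x)\ge\varphi\Big[\frac{n^{-7/4}}{4\sqrt\alpha}+\frac\theta n-\tilde O\big(n^{-2}+\theta n^{-3/2}\big)\Big]\ge0 .$$
This proves (7).

*Step IV: volume.* Start the system from $x=s_T\zeta_\varepsilon+\kappa\log T$. The logarithmic terms in $\bar U_T(x)$ cancel, leaving
$$U_T(x)\le1-\varepsilon-\frac{\varphi(\zeta_\varepsilon)\big((\kappa+\frac13)\zeta_\varepsilon^2+o(1)\big)}{s_T}\le1-\varepsilon-\frac c{\sqrt T}$$
for some $c>0$ and all large $T$. By Lemma 2 ii), every adaptive tube has volume at least $cT^{-1/2}\exp(TH_0+x-C_0)$. Taking logarithms gives $W_T^{\rm ad}\ge R_T+\kappa\log T-O(1)$. ∎
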